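# Exact Verification of Random Deep ReLU Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact verification of ReLU networks is NP-hard. Dvijotham et al. [2019] showed that it becomes tractable when a locally optimal attack has large margins of linearity, meaning that no neuron is close to switching. We ask whether the margins of a typical network suffice for exact verification, and study Gaussian networks of any fixed depth, with widths of order $n$, under Euclidean perturbations. The margins are not large: at least $n^{1/2-o(1)}$ of them vanish at the nearest adversarial example, and the attack problem has at least $\exp(n^{1/2-o(1)})$ local optima. Nevertheless, we give a deterministic polynomial-time algorithm that never returns a wrong answer and, with probability $1-o(1)$, returns the nearest adversarial example exactly. It rests on a new exactness condition, which requires only that certain corrected margins do not accumulate near zero.

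## 1 INTRODUCTION

An exact verifier either proves that a network is robust or produces an adversarial example. Complete methods achieve this by splitting on neurons that can change sign, at a cost that may be exponential. Convex relaxations run in polynomial time but usually leave a gap.

Dvijotham et al. [2019] identified a quantity that can close the gap. The *margins of linearity* of an attack are the absolute values of the hidden preactivations at the attacked input. If the margins at a local optimum are positive and satisfy a matrix inequality, that optimum is global and a semidefinite relaxation certifies it.

This raises a question: **do the margins of a typical network carry enough information for exact verification in polynomial time?** We answer it for Gaussian networks and Euclidean perturbations. The hypothesis of positive margins fails with high probability. The answer is still yes, because the distribution of the margins can take the place of their size.

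### 1.1 Related work

Verification is NP-hard [Katz et al., 2017]. Soltanalian [2026] shows that adding random noise to a worst-case network does not make it polynomial unless NP ⊆ BPP. Zhang [2020] and Azuma et al. [2025] prove tightness of semidefinite relaxations in several settings with one hidden layer, and Zhang explains why tightness usually fails with more layers. For random weights, Raghunathan et al. [2018] and Soletskyi and Dalrymple [2024] estimate the order of magnitude of relaxation bounds.

Gradient methods find adversarial examples in random networks [Daniely and Schacham, 2020, Bubeck et al., 2021, Bartlett et al., 2021, Montanari and Wu, 2022], and De Palma et al. [2021] bound their distance from below. These results locate the robustness radius approximately. We know of no earlier polynomial-time guarantee for computing it exactly in this model, even with one hidden layer.

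Our proofs adapt several known ideas. Corrected margins are cavity fields in the spirit of Thouless et al. [1977]. Fixing variables with large fields is a form of persistency [Hammer et al., 1984]. The anti-concentration argument descends from the winner-gap argument of Beier and Vöcking [2006], and we use Gaussian conditioning as in Montanari and Wu [2022].

### 1.2 Contributions

**Exact verification in polynomial time:** For Gaussian networks of any fixed depth, with or without biases, we compute and certify the exact robustness radius with probability $1-o(1)$ (Theorems 4 and 5). The degree of the polynomial does not depend on the depth.

**An exactness condition that allows zero margins:** We give a checkable condition under which the global optimum lies in an explicit list of $n^{o(1)}$ activation patterns (Theorem 3).

**A rugged attack landscape:** The same networks have at least $\exp(n^{1/2-o(1)})$ locally optimal attacks, and their optimal attack is not a locally linear point (Theorem 6).

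## 2 PROBLEM FORMULATION AND SETUP

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $t_+=\max(t,0)$, and $\operatorname{sign}0=+$. Set subscripts select entries or submatrices. Put

$$\Lambda=\log\log n,\qquad \mu=\Lambda\sqrt{\frac{\log n}{n}},\qquad \omega=\frac{(\log n)^{0.51}}{\sqrt n}.$$

We write $a\lesssim b$ for $a\le\Lambda^Cb$, and $O_*(b)$ for a quantity of norm $\lesssim b$. The notation $\tilde O(b)$ allows a factor $(\log n)^C$. Constants depend only on the fixed parameters $K,\kappa,\beta$ below, and $n$ is sufficiently large in terms of them. In particular, $a\lesssim\mu$ implies $a=o(\omega)$.

### 2.1 Network architecture

The network has $K$ hidden layers, with $n_0,\dots,n_K\in[n/\kappa,\kappa n]$ and $n_{K+1}=1$:

$$x_0=\bar x+d,\qquad y_k=W_kx_{k-1}+b_k,\qquad x_k=(y_k)_+.$$

We stack all preactivations into a vector $y$ indexed by neurons, and call the output neuron $o$. Its value $y_o$ is the specification, for example a difference of logits.

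In the *Gaussian model*, $\bar x$ is fixed with $\|\bar x\|^2=n_0$. The entries of $W_k$ are $N(0,2/n_{k-1})$ and the biases are $N(0,\beta^2)$, all independent. We allow $\beta=0$.

### 2.2 Verification as optimization

The robustness radius is

$$R=\min\{\|d\|:\ y_o(d)=0\}.\tag{1}$$

The output keeps its strict sign on the closed ball of radius $\epsilon$ exactly when $\epsilon<R$. Solving (1) therefore verifies all radii at once. We count operations on real numbers (arithmetic, comparisons and square roots), and treat parameters that depend only on $n$ as given.

### 2.3 ReLU as a linear map and a residual

For $\theta\ge0$, the *$\theta$-pass* evaluates the network at $\bar x$ with activation $t\mapsto t\,\mathbf 1[t>\theta]$. Let $y^\theta,x^\theta$ be its preactivations and activations, and let $D$ be diagonal with $D_{jj}=\mathbf 1[y^\theta_j>\theta]$.

In stacked form, the true network is $y=\mathsf W_{\rm in}(\bar x+d)+\mathsf Wy_++b$, with $\mathsf W$ strictly block lower triangular. Hence

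$$y=y^\theta+Ad+B\rho,\qquad \rho=y_+-Dy,\tag{2}$$

where $A=(I-\mathsf WD)^{-1}\mathsf W_{\rm in}$ and $B=(I-\mathsf WD)^{-1}\mathsf W$. Let $a_j^T$ be row $j$ of $A$, let $G=AA^T$, and let $G^\circ$ be $G$ with its diagonal removed. For a set $S$ of hidden neurons, put $S^+=S\cup\{o\}$ and

$$\eta(S)=\max\big(\|G^\circ_{S^+S^+}\|,\ \|B_{S^+S^+}\|\big).$$

This measures how strongly the neurons of $S^+$ interact.

## 3 EXACTNESS FROM CORRECTED MARGINS

### 3.1 Reduction to a window of neurons

**Definition 3.1 (Tame network).** A network is *tame* if $\|y^0-y^\omega\|_\infty\le\omega/2$ and the following hold for both $\theta=0$ and $\theta=\omega$.

- **(T1)** $\|W_k\|\le\Lambda$ for all $k$, $1\le\|a_j\|^2\le3$ for all $j$, and $\Lambda^{-1}\le|y^\theta_o|\le\Lambda$.
- **(T2)** All entries of $G^\circ$ and $B$ have absolute value at most $\mu$.
- **(T3)** For $\tau\in[\mu,n^{-1/3}]$, the set $Z_\tau$ of hidden neurons with $|y_j^\theta|\le\tau$ satisfies $|Z_\tau|\le\Lambda n\tau$, and $\eta(Z_\tau\cup\{j\})\le\Lambda\sqrt\tau$ for every hidden $j$.

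The *window* $U$ consists of the hidden neurons with $|y^\omega_j|\le\omega$. To form the *reduced problem*, take $\theta=\omega$, keep only the indices in $U^+$, and measure preactivation $j$ in units of $\|a_j\|$. This normalizes the rows of $A$ and multiplies $B_{ij}$ by $\|a_j\|/\|a_i\|$. We keep the names $A,B,G,\eta$, and set

$$p_j=y_j^\omega/\|a_j\|,\qquad P=G^{-1},\qquad \|z\|_P^2=z^TPz,$$

where $\|a_j\|$ is the norm before rescaling. For a tame network, $G$ now has unit diagonal, and

$$|U|\le\Lambda n\omega,\quad \eta(U)\le2\Lambda\sqrt\omega,\quad \|p_U\|_\infty\le\omega,\quad |p_o|\le\Lambda.\tag{3}$$

**Theorem 1.** For a tame network,

$$R^2=\min\{Q(y):\ y\in\mathbb R^{U^+},\ y_o=0\},\qquad Q(y)=\|y-By_+-p\|_P^2.\tag{4}$$

The minimizers of (1) are $d=A^TP(y-By_+-p)$, where $y$ minimizes (4).

*Proof.* See Appendix A. □

### 3.2 Corrected margins

Problem (4) still has $2^{|U|}$ activation patterns. For $j\in U$, normalize $(I-B)\mathbf e_j$ and $-\mathbf e_j$ in $\|\cdot\|_P$, and use them as the $j$th columns of matrices $\Phi_+$ and $\Phi_-$. With $\Phi=[\Phi_+,\Phi_-]$,

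$$Q=\|p-\Phi\xi\|_P^2,\qquad \xi\ge0,\qquad \xi_j^+\xi_j^-=0.$$

Here $\xi_j^\pm$ is a fixed positive multiple of $(\pm y_j)_+$, so it is a rescaled margin of linearity.

Let $E$ be $\Phi^TP\Phi$ with the $2\times2$ diagonal block of each neuron set to zero. Define the *fields*

$$f=\Phi^TPp-E\xi.\tag{5}$$

If all other neurons are held fixed, then on side $\pm$ of neuron $j$ the objective is a constant plus $(\xi^\pm_j)^2-2f_j^\pm\xi_j^\pm$.

A *pattern* $\sigma\in\{\pm\}^U$ chooses one side for each neuron. Let $\Pi_\sigma$ project onto the chosen coordinates. Minimizing $Q$ on a pattern is a strictly convex problem, whose solution is characterized by

$$\xi=\Pi_\sigma f_+.\tag{6}$$

**Definition 3.2 (Corrected margins).** The corrected margins of $\sigma$ are $h(\sigma)=f^+-f^-$, evaluated at this solution. The pattern is *stable* if $\sigma_jh_j(\sigma)\ge0$ for all $j$.

**Lemma 2.** Every minimizer of (4) is the solution of a stable pattern.

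*Proof.* If $y_j\ne0$, put $\sigma_j=\operatorname{sign}y_j$. The best value on side $\pm$ is a common constant minus $(f_j^\pm)_+^2$, and $f_j^{\sigma_j}>0$. Optimality gives $f_j^{\sigma_j}\ge f_j^{-\sigma_j}$. If $y_j=0$, put $\sigma_j=\operatorname{sign}(f_j^+-f_j^-)$. The minimizer is feasible for $\sigma$, so it is the solution of $\sigma$. □

### 3.3 Conditions for exact verification

Given a pattern with corrected margins $h$, write $V(a)=\{j\in U:|h_j|\le a/n\}$. Put $N_0=n^{0.6}$ and $N_{r+1}=N_r^{0.9}$. Let $L$ be the first index with $N_L<(\log n)^{1.4}$. Then $L=O(\log\log n)$ and $N_L\ge(\log n)^{1.26}$.

**Definition 3.3 (Regular pattern).** A pattern is *regular at scale $N$* if

- **(R1)** $|V(N^{2/3})|\le N^{0.68}$ and $|V(2N)|\le N^{1.01}$;
- **(R2)** $\eta(V(2N))\le N^{0.51}/\sqrt n$;
- **(R3)** $|B_{oj}|\le N^{0.01}/\sqrt n$ for $j\in V(2N)$.

It is *regular* if it is regular at each of $N_0,\dots,N_L$.

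For a vector $h$, let $\mathcal C(h)$ be the set of patterns obtained from $\operatorname{sign}h$ by changing at most $2N_L^{0.68}$ entries, all with $|h_j|\le N_L/n$.

Informally, *one stable pattern with well-spread corrected margins confines the global optimum to a short list.*

**Theorem 3.** Suppose a tame network has a stable regular pattern $\sigma$. Then $\mathcal C(h(\sigma))$ contains every stable pattern, and hence an optimal one. It has $n^{o(1)}$ elements.

*Proof.* See Appendix B. □

**Interpretation of the condition:** Take one hidden layer with weight rows $w_j$, output weights $c_j$, input gradient $g$ and negative nominal output. To first order, stability at a neuron of margin $s_j>0$ reads

$$\frac{\|g\|}{R}\ge\frac{c_j\|w_j\|^2}{2s_j}.$$

This is the one-neuron Euclidean form of the matrix inequality of Dvijotham et al. [2019], and the corrected margin measures its slack. Regularity asks that only about $N$ slacks lie below $N/n$, and that those neurons interact weakly.

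An error of norm $N/n$ in $h$ then causes about $N^{2/3}$ wrong signs. Each changes $\xi$ by about $n^{-1/2}$, and the interaction has norm about $\sqrt{N/n}$. Recomputing $h$ thus reduces the error to about $N^{5/6}/n$.

## 4 EFFICIENT COMPUTATION OF THE OPTIMUM

The same contraction finds a stable regular pattern whenever one exists.

**Algorithm 1**

1. Abstain if $n$ is below the threshold fixed in Section 2 or the network is not tame. Otherwise form the reduced problem.
2. Let $h^{(0)}=h(+,\dots,+)$. For $r=0,\dots,L-1$, let $h^{(r+1)}=h(\operatorname{sign}h^{(r)})$.
3. Abstain if $|\mathcal C(h^{(L)})|>n$. Otherwise search this set for a stable regular pattern $\sigma$, and abstain if there is none.
4. Minimize $Q$ on each pattern in $\mathcal C(h(\sigma))$. Return the perturbation $d$ given by the best solution.

**Theorem 4.** On every network with the architecture of Section 2.1, Algorithm 1 uses $O(n^{c})$ operations, where $c$ is an absolute constant. Any perturbation it returns is a global minimizer of (1). It returns one whenever the network is tame and has a stable regular pattern.

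*Proof.* See Appendix C. □

## 5 RANDOM NETWORKS

**Theorem 5.** In the Gaussian model, with probability $1-o(1)$, the network is tame and every stable pattern is regular. Algorithm 1 then returns the exact solution of (1).

*Proof.* See Appendix D. □

The difficulty is that corrected margins depend on one another through the pattern. We show that regularity at coarse scales makes them nearly injective functions of the nominal preactivations. A volume estimate then gives regularity at the next scale.

**Theorem 6.** In the Gaussian model, with probability $1-o(1)$:

(a) at every global minimizer of (1), at least $n^{1/2-o(1)}$ margins of linearity are zero;

(b) problem (1) has at least $\exp(n^{1/2-o(1)})$ strict local minimizers.

*Proof.* See Appendix E. □

Exactness conditions that need a locally linear optimum, or a unique local optimum, therefore cannot give Theorem 5.

## 6 CONCLUSIONS

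Gaussian ReLU networks of fixed depth can be verified exactly in polynomial time, although their margins of linearity vanish and their local optima are numerous. Linearization already gives $R$ to within $\tilde O(n^{-1/2})$ (Lemma 7). Corrected margins resolve the combinatorial problem inside that error.

The result is asymptotic, and the required width is far beyond practical sizes. We make no claim about trained networks or growing depth. The reduction also uses the Euclidean norm, so the corresponding question for the boxes of Dvijotham et al. [2019] is left open.

# Appendix

## A Localization

Assume the network is tame. Outside $U$, the two passes have the same $D_{jj}$, and $|y_j^0|>\omega/2$. The *frozen network* replaces the activation of each hidden $j\notin U$ by $t\mapsto D_{jj}t$. It satisfies (2) with $\rho_j=0$ outside $U$.

Lemmas 7 and 8 hold for both the true and the frozen network, and use the unscaled matrices for $\theta=0$. Negating the output if necessary, assume $y_o^0<0$. For hidden $j$, put $\Delta_j=y_j-y_j^0$ and $s_j=|y_j^0|$, so that

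$$0\le\rho_j\le(|\Delta_j|-s_j)_+.$$

Let $F$ be the set of unfrozen hidden neurons with $y_jy_j^0\le0$. We have $s_j\le|\Delta_j|$ on $F$. Outside $F$, the residual vanishes in a neighborhood of $d$.

**Lemma 7.** The radius is $R=|y_o^0|/\|a_o\|+\tilde O(\mu)\le2\Lambda$. At a global minimizer, $\|\rho\|_1=\tilde O(1)$ and $|F|=\tilde O(1/\mu)$.

*Proof.* Let $\hat a=a_o/\|a_o\|$, and first take $d=t\hat a$ with $|t|\le2\Lambda$. By (T2), $|a_j^Td|\le2\Lambda\mu$ for hidden $j$. Suppose $|\Delta_i|\le\tau$ in the earlier layers, where $\mu\le\tau=\tilde O(\mu)$. Their residuals sum to at most $\tau|Z_\tau|=\tilde O(1)$, so (2) gives $|\Delta_j|=\tilde O(\mu)$ in the next layer.

By induction, $\|\Delta\|_\infty\le\tau_0=\tilde O(\mu)$ on this segment, and $y_o=y_o^0+t\|a_o\|+\tilde O(\mu)$. This proves the upper bound on $R$.

Write a minimizer as $d=t\hat a+\delta$ with $\delta\perp\hat a$, and let $u=y(d)-y(t\hat a)$. By (T1), $\|u\|\lesssim\|\delta\|$. Take $\tau=\max(2\tau_0,\mu\log n)$.

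If $s_j>\tau$, then $\rho_j\le(|u_j|-\tau/2)_+\le u_j^2/(2\tau)$. Otherwise $\rho_j\le|u_j|+\tau/2\le u_j^2/(2\tau)+\tau$. Hence

$$\|\rho\|_1\le\|u\|^2/(2\tau)+\Lambda n\tau^2.$$

The output row of (2) gives $t\ge|y_o^0|/\|a_o\|-\mu\|\rho\|_1$. Therefore

$$\|\delta\|^2=R^2-t^2\le4\Lambda(R-t)\le\tilde O(\mu)+\frac{\Lambda^C}{\log n}\|\delta\|^2.$$

It follows that $\|\delta\|^2=\tilde O(\mu)$ and $\|\rho\|_1=\tilde O(1)$. Since $R\ge t$, the lower bound on $R$ follows too. Finally, every $j\in F\setminus Z_\tau$ has $|u_j|\ge\tau/2$, so $|F|\le\Lambda n\tau+4\|u\|^2/\tau^2=\tilde O(1/\mu)$. □

**Lemma 8.** Let $d$ be a local minimizer of (1) with $\|d\|\le2\Lambda$, $\|\rho\|_1=\tilde O(1)$ and $|F|=\tilde O(1/\mu)$. Then $\|\Delta\|_\infty\lesssim\mu$.

*Proof.* Near $d$, every affine piece of $y_o$ has gradient $A^Tv$, where $v_o=1$, $v$ vanishes outside $F^+$, and

$$v_j=z_j(B_{oj}+B_{Fj}^Tv_F),\qquad z_j\in\{0,\pm1\},\quad j\in F.\tag{7}$$

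Working backwards through the layers gives $\|v\|_1\le(1+\mu|F|)^K=\tilde O(1)$ and $\|v_F\|_\infty=\tilde O(\mu)$. In particular, $a_o^TA^Tv\ge1/2$. Also $a_o^Td\ge|y_o^0|-\mu\|\rho\|_1>0$.

Thus, near $d$, moving along $-a_o$ decreases both the output and the norm. Hence $d$ is also a local minimizer on $\{y_o\ge0\}$. No direction can have negative inner product with $d$ and nonnegative inner product with all the gradients. By Farkas' lemma, $d=\lambda A^T\bar v$, where $\bar v$ is a convex combination of vectors as in (7) and $\lambda\ge0$. Taking the inner product with $a_o$ gives $\lambda\lesssim1$. For hidden $j$,

$$\Delta_j=\lambda\big(G_{jo}+G_{jj}\bar v_j+G^\circ_{jF}\bar v_F\big)+B_{jF}\rho_F.\tag{8}$$

This gives $\|\Delta\|_\infty=\tilde O(\mu)$. It remains to remove the powers of $\log n$.

By (T3), $\eta(F)=\tilde O(\sqrt\mu)$. Also $\|v_F\|,\|\rho_F\|=\tilde O(\sqrt\mu)$. Each sum over $F$ in (7) and (8), viewed as a vector indexed by $j\in F$, therefore has norm $\tilde O(\mu)$. Put $\chi_j=|G_{jo}|+|B_{oj}|\le2\mu$. On $F$, each of $|v_j|$, $|\bar v_j|$ and $|\Delta_j|$ is then $\lesssim\chi_j+\zeta_j$, for some vector $\zeta$ of norm $\tilde O(\mu)$.

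Consequently there is $\tau$ with $\mu\le\tau\lesssim\mu$ such that $F'=F\cap Z_\tau$ omits only $\tilde O(1)$ elements of $F$. Since $\|\chi_{F'}\|\le2\eta(Z_\tau)\lesssim\sqrt\mu$, we get $\|v_{F'}\|,\|\rho_{F'}\|\lesssim\sqrt\mu$.

Now fix a hidden $j$. In each sum over $F$, the part over $F'$ is $\lesssim\eta(Z_\tau\cup\{j\})\sqrt\mu\lesssim\mu$, and the rest is $\tilde O(\mu^2)$. Equation (7) gives $|v_j|\lesssim\mu$, and (8) finishes the proof. □

### A.1 Proof of Theorem 1

At a minimizer for either network, the lemmas give $\|\Delta\|_\infty<\omega/2$, so the two networks agree nearby. They therefore have the same radius and the same minimizers.

In the frozen network with $\theta=\omega$, the residual is $y_+$ on $U$ and zero elsewhere. By triangularity, $d$ produces prescribed preactivations $y$ on $U^+$ exactly when $Ad=y-By_+-p$. By (3), $G$ is invertible. The least-norm solution is $A^TP(y-By_+-p)$, and its squared norm is $Q(y)$. □

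## B Results on corrected margins

This appendix concerns reduced problems of tame networks.

### B.1 Basic estimates

Let $\iota:\mathbb R^U\to\mathbb R^{U^+}$ be the inclusion. By (3), $P=I-G^\circ+O_*(\omega)$. Since $G^\circ$ and $B$ have zero diagonal, the normalizing factors in $\Phi$ are $1+O_*(\omega)$. Thus

$$\Phi_+=(I-B)\iota+O_*(\omega),\qquad \Phi_-=-\iota+O_*(\omega).\tag{9}$$

Up to $O_*(\omega)$, the $++$, $+-$ and $--$ blocks of $\Phi^TP\Phi$ are the restrictions to $U$ of

$$I-G^\circ-B-B^T,\qquad -I+G^\circ+B^T,\qquad I-G^\circ.$$

Each $2\times2$ diagonal block therefore has off-diagonal entry $-1+O_*(\omega)$. For every $V\subseteq U$,

$$\|E\|\lesssim\sqrt\omega,\qquad \|E_{VV}\|\lesssim\eta(V)+\omega.\tag{10}$$

By (5) and (6), every pattern satisfies

$$\|\xi\|\le\|f\|\le2\|\Phi^TPp\|=\tilde O(\sqrt\mu).\tag{11}$$

**Lemma 9.** For a stable pattern and any $T\subseteq U$, we have $\|f_T\|\lesssim\|h_T\|+\|B_{oT}\|+\omega$.

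*Proof.* Put $v=P(p-\Phi\xi)$ and $r^\pm=\Phi_\pm^Tv$. Then $\|v\|\lesssim1$. The description of the diagonal blocks and (9) give

$$f^++f^-=r^++r^-+O_*(\omega)=-(B^Tv)_U+O_*(\omega).$$

If $\xi_j^{\sigma_j}>0$, then $r_j^{\sigma_j}=0$. Otherwise stability gives $r_j^\pm=f_j^\pm\le0$. In both cases $|r_j^-|\le|r_j^++r_j^-|$.

Since $r_j^-=-(1+o(1))v_j$, it follows that $\|v_U\|\lesssim\sqrt\omega$. Hence $f^++f^-=-v_oB_{oU}^T+O_*(\omega)$. Combine this with $f^+-f^-=h$. □

### B.2 Comparing two patterns

Call two reduced problems *neighbors* if they have the same $U$ and $p_o$, and

$$\|G'-G\|+\|B'-B\|\le n^{-1/3}\|p'-p\|.$$

Every problem is its own neighbor. In the next lemma, $\Delta$ denotes primed minus unprimed quantities, and we regard $\Delta p$ as a vector on $U$.

**Lemma 10.** Let $\sigma$ be stable, and let $\sigma'$ be any pattern of a neighboring problem. Put $T=\{j:\sigma_j\ne\sigma'_j\}$. Then

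$$\|\Delta h-2\Delta p\|\le N_0/n.\tag{12}$$

Suppose also that $\sigma$ is regular at scale $N_r$, where $r<L$, and that $\|h_T\|\le N_r/n$. Then

$$\|(\Delta h-2\Delta p)_{V(2N_r)}\|\le\frac{N_{r+1}}{2n}+n^{-1/5}\|\Delta p\|.\tag{13}$$

*Proof.* The matrices $P,\Phi,E$ of the two problems differ by $O_*(n^{-1/3}\|\Delta p\|)$. Hence

$$\Delta f=\Phi^TP\iota\,\Delta p-E\Delta\xi+O_*(n^{-1/3}\|\Delta p\|).$$

By (6),

$$\Delta\xi=(\Pi_{\sigma'}-\Pi_\sigma)f_++\Pi_{\sigma'}(f'_+-f_+).$$

The first term is supported on $T$ and has norm at most $\|f_T\|$. The second has norm at most $\|\Delta f\|$. By (10), and without using stability,

$$\|\Delta f\|\lesssim\|\Delta p\|+\sqrt\omega\,\|f_T\|.\tag{14}$$

For $V\supseteq T$, we have $\|(E\Delta\xi)_V\|\le\|E_{VV}\|\|f_T\|+\|E\|\|\Delta f\|$. Also $(\Phi_+-\Phi_-)^TP\iota=2I+O_*(\sqrt\omega)$. Lemma 9 now gives

$$\|(\Delta h-2\Delta p)_V\|\lesssim(\eta(V)+\omega)\big(\|h_T\|+\|B_{oT}\|+\omega\big)+\sqrt\omega\,\|\Delta p\|.\tag{15}$$

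For $V=U$, the right side is $\tilde O(\mu)$ by (3) and (11). This proves (12).

For (13), write $N=N_r$ and take $V=V(2N)$, which contains $T$. At most $N^{2/3}$ elements of $T$ lie outside $V(N^{2/3})$, so (R1) gives

$$|T|\le2N^{0.68}.\tag{16}$$

By (R3), $\|B_{oT}\|\le2N^{0.35}/\sqrt n$. Since $(\log n)^{1.4}\le N\le n^{0.6}$, both $\omega$ and $N/n$ are at most $N^{0.37}/\sqrt n$. By (R2), the product in (15) is $\lesssim N^{0.88}/n$. Every fixed power of $\Lambda$ is $o(N^{0.02})$, so (13) follows. □

### B.3 Proof of Theorem 3

Fix a stable regular $\sigma$ with corrected margins $h$. Call a vector $h'$ *$r$-accurate* if

$$\|h'-h\|\le N_0/n\quad\text{and}\quad\|(h'-h)_{V(2N_{i-1})}\|\le N_i/n\quad(1\le i\le r).$$

Let $h'$ be $r$-accurate, and put $T'=\{j:h_jh_j'\le0\}$. If $j\in T'$ or $|h'_j|\le N_r/n$, then $|h_j|\le|h_j'-h_j|+N_r/n$. Applying the accuracy bounds in turn places $j$ in $V(2N_0),\dots,V(2N_r)$. Consequently

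$$\|h_{T'}\|,\ \|h'_{T'}\|\le N_r/n,\qquad \{j:|h_j'|\le N_r/n\}\subseteq V(2N_r).\tag{17}$$

A pattern $\sigma'$ with $\sigma_j'h_j'\ge0$ for all $j$ differs from $\sigma$ only within $T'$. If $r<L$, apply (13) with $\Delta p=0$ at each of the scales $N_0,\dots,N_r$. Together with (12), this shows that $h(\sigma')$ is $(r+1)$-accurate.

Now let $\sigma'$ be stable and put $h'=h(\sigma')$. This vector is $0$-accurate by (12), and hence $L$-accurate by induction. By (17) and the count in (16), $T'\subseteq V(N_L)$ and $|T'|\le2N_L^{0.68}$. Outside $T'$ we have $\sigma'=\operatorname{sign}h$, so $\sigma'\in\mathcal C(h)$. Finally,

$$|\mathcal C(h)|\le(1+N_L^{1.01})^{2N_L^{0.68}}\le\exp\big(C(\log n)^{0.952}\log\log n\big)=n^{o(1)}.\qquad\square$$

## C Proof of Theorem 4

Correctness follows from Theorem 1, Lemma 2 and Theorem 3.

Suppose a stable regular $\sigma$ exists. The induction in Appendix B.3 shows that $h^{(r)}$ is $r$-accurate. Applying (17) to $h^{(L)}$ and counting as above gives $\sigma\in\mathcal C(h^{(L)})$ and $|\mathcal C(h^{(L)})|=n^{o(1)}$. So the algorithm does not abstain.

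Condition (T3) needs testing only at $\tau=\mu$ and at the values $|y_j^\theta|$ in its range. Each operator norm bound is a positive semidefiniteness test, which elimination decides in $O(n^3)$ operations.

It remains to solve a pattern exactly. We use an active-set iteration, analyzed as for policy iteration [Ye, 2011]. On the chosen coordinates, (5) and (6) have the form $f=z-Mf_+$ with $\|M\|\le1/3$. Let $X^*=\{j:f_j>0\}$. For a guess $X$ with coordinate projection $\Pi_X$, solve $(I+M\Pi_X)f^X=z$. Then

$$(I+M\Pi_X)(f^X-f)=M(\Pi_{X^*}-\Pi_X)f.$$

The next guess $X'=\{j:f_j^X>0\}$ therefore satisfies

$$\|f_{X'\triangle X^*}\|\le\|f^X-f\|\le\tfrac12\|f_{X\triangle X^*}\|.$$

If this error is nonzero, then after $\lceil\log_2n\rceil$ steps it is smaller than its currently largest entry. That index is never misclassified again. The exact solution is thus reached after $O(|U|\log n)$ linear solves. Algorithm 1 solves $O(n)$ patterns. □

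## D Results for Gaussian networks

### D.1 Gaussian conditioning

In D.1 and D.2 the matrices are unscaled. Fix $\theta\in\{0,\omega\}$, and let $w_j$ be the incoming weights of a neuron $j$ in layer $k$.

Row $j$ of $[A,B]$ equals $w_j^TJ_k$. Here $J_1=[I,0]$, and for $k>1$ the matrix $J_k$ consists of the rows of $[DA,I+DB]$ in layer $k-1$. It depends only on the earlier part of $D$ and on the weights of earlier neurons with $D_{ii}=1$. Write $J_k^A$ for its first block. With high probability all $\|W_k\|$ are bounded, and hence all $\|J_k\|\le C_0$.

Given the earlier layers, the $y_j^\theta$ in layer $k$ are independent $N(0,\nu_k^2)$, where $\nu_k^2=2\|x_{k-1}^\theta\|^2/n_{k-1}+\beta^2$. By the law of large numbers, $\nu_k^2\to2+k\beta^2$ in probability. Gaussian regression gives

$$w_j=y_j^\theta m_k+\tilde w_j,\qquad m_k=\frac{2x^\theta_{k-1}}{n_{k-1}\nu_k^2}.\tag{18}$$

The vector $\tilde w_j$ is centered Gaussian, independent of $y_j^\theta$, with covariance $(2/n_{k-1})I-\nu_k^2m_km_k^T$. These laws depend on the earlier layers only through $x_{k-1}^\theta$. Conditionally on all of $y^\theta$, the $\tilde w_j$ are therefore independent with these laws. If $\nu_k\ge1$, then $\|m_k\|\le C/\sqrt n$.

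**Lemma 11.** Fix a value of $y^\theta$ with all $\nu_k\ge1$, and a set $S$ of hidden neurons. If $|S^+|+\|y^\theta_{S^+}\|^2\le u\le n$, then

$$\Pr\big(\eta(S)>C\sqrt{u/n}\ \text{ and }\ \max_k\|J_k\|\le C_0\ \big|\ y^\theta\big)\le Ce^{-u}.$$

*Proof.* Expose the layers in order. The weight rows of $S^+$ in layer $k$ form a centered Gaussian matrix $\tilde W$ plus a fixed matrix of norm at most $C\sqrt{u/n}$.

Let $X$ and $H\succeq0$ be fixed matrices of bounded norm, where $X$ has at most $u$ columns. Except with probability $Ce^{-u}$,

$$\|\tilde W\|\le C,\qquad \|\tilde WX\|\le C\sqrt{u/n},\qquad \|\tilde WH\tilde W^T-\mathbb E\,\tilde WH\tilde W^T\|\le C\sqrt{u/n}.$$

The first two are the usual Gaussian norm bounds. For the third, Bernstein's inequality bounds the deviation at a fixed unit vector by $C(\sqrt{u/n}+u/n)$, except with probability $2e^{-4u}$. Take a union bound over a $1/4$-net of size at most $9^u$. The expectation is a multiple of $I$, since the rows are independent and identically distributed.

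The blocks of $B$ and $G$ between layer $k$ and earlier layers are covered by taking $X$ to be columns of $J_k$, or $J_k^A$ times the earlier vectors $a_i$, $i\in S$. The diagonal block of $G$ is covered by $H=J_k^A(J_k^A)^T$. Removing a diagonal at most doubles the norm. Sum over the boundedly many blocks. □

### D.2 Tameness

All statements here hold with high probability.

Given the earlier layers, $\|a_j\|^2$ concentrates at $2\|J_k^A\|_F^2/n_{k-1}$, uniformly over layer $k$. A fraction $1/2+o(1)$ of each hidden layer has $D_{jj}=1$. By induction, $\|J_k^A\|_F^2=(1+o(1))n_{k-1}$ and $\|a_j\|^2=2+o(1)$. Since $y_o^\theta$ is conditionally Gaussian with variance bounded above and below, (T1) follows.

Up to the symmetry of $G$, each nonzero entry of $G^\circ$ or $B$ is the inner product of some $w_j$ with an independent vector of bounded norm. A union bound gives (T2).

Chernoff's bound gives $|Z_\tau|\le Cn\tau$ for all $\tau=2^i\mu\le2n^{-1/3}$, $i\ge0$. Also $\|y^\theta\|_\infty\le\log n$. Apply Lemma 11 to each $Z_\tau\cup\{j\}$ with $u=C'n\tau$. Monotonicity in $\tau$ gives (T3).

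Finally, $x^\omega_j$ differs from $(y_j^\omega)_+$ only on $U$, and by at most $\omega$. Hence $\|x_k^0-x_k^\omega\|\le C\omega\sqrt{|U|}=\tilde O(n^{-1/4})$. The next layer's weights are independent of this difference, so $\|y^0-y^\omega\|_\infty=\tilde O(n^{-3/4})\le\omega/2$. □

### D.3 Corrected margins are spread out

**Lemma 12.** Let $r\le L$, and let $\sigma,\sigma'$ be stable patterns of neighboring problems, with $\sigma$ regular at $N_0,\dots,N_{r-1}$. Suppose $S\subseteq V(2N_r)$, the patterns agree on $S$, and $\Delta p$ is supported on $S$. Then

$$\|\Delta p\|\le\|\Delta h_S\|+N_r/n.$$

*Proof.* Let $T$ be the disagreement set, and consider the statement

$$\|(\Delta h-2\Delta p)_{S\cup T}\|\le N_i/n.\tag{19}$$

It holds for $i=0$ by (12). Suppose it holds for some $i<r$. On $T$ we have $\Delta p_j=0$ and $h_jh_j'\le0$, so $\|h_T\|\le N_i/n$. Thus $S\cup T\subseteq V(2N_i)$, and (13) applies.

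If $n^{-1/5}\|\Delta p\|\le N_{i+1}/(2n)$, we obtain (19) for $i+1$. Otherwise

$$\|(\Delta h-2\Delta p)_S\|\le2n^{-1/5}\|\Delta p\|\le\|\Delta p\|,$$

which already gives $\|\Delta p\|\le\|\Delta h_S\|$. If this case never occurs, (19) for $i=r$ proves the claim. □

Take $\theta=\omega$. Let $\mathcal F$ be generated by $U$, the values $y_j^\omega$ for $j\notin U$, and all the $\tilde w_j$. A window neuron outputs zero in this pass, whatever its preactivation. Given $\mathcal F$, the values $y_j^\omega$, $j\in U$, are therefore independent Gaussians conditioned on $[-\omega,\omega]$, and they determine the network.

Let $\mathcal E\in\mathcal F$ be the event that all $\nu_k\ge1$, all $\|J_k\|\le C_0$, $|U|\le\Lambda n\omega$ and $|y_o^\omega|\le\Lambda$. It has probability $1-o(1)$. On $\mathcal E$, the conditional densities lie between $1/(3\omega)$ and $1/\omega$.

The matrices $J_k$ do not depend on $y_U^\omega$. By (18), changing $y_U^\omega$ by $z$ changes the window rows of $[A,B]$ by at most $C\|z\|/\sqrt n$ in operator norm, and row $j$ by at most $C|z_j|/\sqrt n$. If both networks are tame, it follows that $|z_j|/2\le|\Delta p_j|\le2|z_j|$ and that their reduced problems are neighbors.

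**Lemma 13.** Let $r\le L$ and $S\subseteq U$, with $s=|S|$. Suppose $a\le2N_r$ and $a\sqrt s\ge N_r$. Consider the event that the network is tame and has a stable pattern, regular at $N_0,\dots,N_{r-1}$, with $S\subseteq V(a)$. On $\mathcal E$, its probability given $\mathcal F$ is at most

$$\big(50a/(n\omega)\big)^s.$$

*Proof.* Fix $y^\omega_{U\setminus S}$ and one of the $2^s$ possible values of $\sigma_S$. If two values of $y_S^\omega$ realize the event with this $\sigma_S$, Lemma 12 gives

$$\|\Delta p\|\le(2a\sqrt s+N_r)/n\le3a\sqrt s/n.$$

All such values therefore lie in a ball of radius $6a\sqrt s/n$. Its volume is at most $(6\sqrt{2\pi e}\,a/n)^s$. Multiply by $2^s\omega^{-s}$. □

### D.4 Proof of Theorem 5

Work on the intersection of $\mathcal E$ with tameness. We bound the probability that some stable pattern first fails to be regular at $N=N_r$.

**(R1).** Summing Lemma 13 over sets of size $s$ gives at most $(140\Lambda a/s)^s$. Take $(a,s)=(N^{2/3},\lceil N^{0.68}\rceil)$ and $(2N,\lceil N^{1.01}\rceil)$. In each case the bound is at most $2^{-s}$.

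**(R2).** Let $\tilde\eta(S)$ be the unscaled value of $\eta(S)$ when $y_U^\omega$ is set to zero. It is $\mathcal F$-measurable, and the reduced problem has $\eta(S)\le2\tilde\eta(S)+n^{-1/2}$.

If (R1) holds and (R2) fails, then $S=V(2N)$ is nonempty, has at most $N^{1.01}$ elements, and satisfies $\tilde\eta(S)>C\sqrt{u/n}$ for $u=N^{1.015}$. By Lemma 13 with $a=2N$, the probability of this is at most

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{S\subseteq U,\ 1\le|S|\le N^{1.01}}\mathbf 1\big[\tilde\eta(S)>C\sqrt{u/n}\big]\Big(\frac{100N}{n\omega}\Big)^{|S|}\Big]\le Ce^{-u+100\Lambda N}.$$

The inequality uses Lemma 11, after conditioning on $U$ and the preactivations outside $U$.

**(R3).** Since $|B_{oj}|\le\eta(\{j\})$, the same argument with singletons and $u=N^{0.015}$ gives the bound $C\Lambda Ne^{-u}$.

As $N\ge\log n$, these bounds total at most $\exp(-N^{0.01})$. Their sum over the $O(\log\log n)$ scales is $o(1)$. A stable pattern exists by Lemma 2, so Theorem 4 completes the proof. □

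## E Proof of Theorem 6

In the reduced problem, define

$$\tilde f_j^+=p_j-(G_{jo}+B_{oj})p_o,\qquad \tilde f_j^-=-p_j+G_{jo}p_o,\qquad \tilde h=\tilde f^+-\tilde f^-.$$

On a tame network, (T2), (3), (5) and (9)–(11) give, for every pattern,

$$\|f-\tilde f\|=\tilde O(\mu),\qquad \|\tilde f\|_\infty\le2\omega.\tag{20}$$

Put $\gamma=n^{-1/2}\Lambda^{-2}$. Given $y^\omega$, the output weights of the window neurons in layer $K$ are independent $N(0,2/n_K)$, by (18). With high probability there are $\Omega(n\omega)$ such weights above $n^{-1/2}$, and $\Omega(n\omega)$ below $-n^{-1/2}$. By (T1), the sum $\tilde f_j^++\tilde f_j^-=-B_{oj}p_o$ is at least $5\gamma$ on one group and at most $-5\gamma$ on the other.

Condition on $\mathcal F$. Varying $y_U^\omega$ moves each $a_j$ by only $O(\omega/\sqrt n)$. So, with high probability over $\mathcal F$, the preceding bounds on the two groups and the following facts hold for all $y_U^\omega$. Each $\pm\tilde f_j^\pm$ depends only on $y_j^\omega$, has derivative in $[1/2,2]$, and is $o(\omega)$ at zero.

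Thus $\tilde f_j^-$ lies in each of $[2\gamma,3\gamma]$ and $[-3\gamma,-2\gamma]$ with probability $\Omega(\gamma/\omega)$, independently over $j$. Likewise $|\tilde h_j|\le n^{-2/3}$ has probability $O(n^{-2/3}/\omega)$. By Chernoff's bound, with high probability:

- $\Omega(n\gamma)$ neurons have both $\tilde f_j^\pm\le-2\gamma$;
- a set $Y$ of $\Omega(n\gamma)$ neurons have both $\tilde f_j^\pm\ge2\gamma$;
- $\tilde O(n^{1/3})$ neurons have $|\tilde h_j|\le n^{-2/3}$.

**(a)** By (20), the fields of any pattern are within $\gamma$ of $\tilde f$ at all but $\tilde O(1)$ neurons. A neuron with two negative fields has $\xi_j^\pm=0$ by (6). Theorem 1 gives the claim, since $n\gamma=n^{1/2-o(1)}$.

**(b)** For $\pi\in\{\pm\}^Y$, let $\sigma^\pi$ equal $\pi$ on $Y$ and $\operatorname{sign}\tilde h$ elsewhere. Let $Y'\subseteq Y$ be the set where both fields of $\sigma^\pi$ are at least $\gamma$. By (20), $|Y\setminus Y'|=\tilde O(1)$.

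Minimize $Q$ subject to $\pi_jy_j\ge0$ for $j\in Y'$. As in Lemma 2, a minimizer is the solution of a pattern $\sigma$ that equals $\pi$ on $Y'$ and satisfies $\sigma_jh_j(\sigma)\ge0$ elsewhere.

Let $T$ be the set where $\sigma\ne\sigma^\pi$. For $j\in T\setminus Y$, we have $|\tilde h_j|\le|h_j(\sigma)-\tilde h_j|$. By (20) and the third bullet, $|T|=\tilde O(n^{1/3})$, and hence $\|f_T\|=\tilde O(n^{-1/3})$.

By (14), the fields of $\sigma$ and $\sigma^\pi$ differ by $\tilde O(n^{-7/12})<\gamma$. Therefore $\pi_jy_j>0$ on $Y'$, so the constraints are inactive and $y$ is a local minimizer of (4). It is strict because $Q$ is strictly convex on each orthant. Its signs determine $\pi$ up to $\tilde O(1)$ entries, so we obtain at least

$$2^{|Y|}/n^{\tilde O(1)}\ge\exp(n^{1/2-o(1)})$$

distinct such points.

Each gives a strict local minimizer $d=A^TP(y-By_+-p)$ for the frozen network. It has $\|d\|\le\|p\|_P\le2\Lambda$ and $F\subseteq U$. By (11), $\|\rho\|_1\le2\sqrt{|U|}\,\|\xi\|=\tilde O(1)$. Lemma 8 shows that the true and frozen networks agree near $d$, so $d$ is a strict local minimizer of (1). □
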